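\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ent}{\operatorname{Ent}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kp}{\kappa_{\mathrm P}}
\newcommand{\kls}{\kappa_{\mathrm{LS}}}

\title{Entropy contraction and sharp mixing times of
Metropolis-within-Gibbs under log-concavity}
\author{Claude}
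\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis-within-Gibbs (MwG) with Random Walk Metropolis (RWM) updates is the usual
substitute for the Gibbs sampler when full conditionals cannot be sampled. For a
$d$-dimensional target with condition number $\kappa$, Secchi and Zanella proved that its
spectral gap is $\Omega((\kappa d)^{-1})$ if the proposal variances follow the conditional
variances. We show that the same kernel contracts, at the same rate, an explicit divergence
that dominates relative entropy. We also allow fixed step sizes and replace strong convexity by
a Poincar\'e or log-Sobolev inequality. It follows that the total variation mixing time from an
$\eta$-warm start is $O(\kappa d\log(\varepsilon^{-1}\log\eta)+d\sqrt{\kappa\log\eta})$, in
place of $O(\kappa d\log(\eta/\varepsilon))$, and we prove a lower bound that matches in all four
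parameters. Thus the doubly logarithmic dependence on $\eta$ that Secchi and Zanella asked
about fails in general. It holds once the step size is drawn at random from logarithmically many
scales.
\end{abstract}

\section{Introduction}

Coordinate-wise Markov chain Monte Carlo methods explore a distribution $\pi$ on $\R^d$ by
moving one coordinate at a time. The random-scan Gibbs sampler (GS) redraws a uniformly chosen
coordinate from its full conditional. When this is impractical, one can perturb the coordinate by
Gaussian noise and apply the Metropolis correction. The result is the Metropolis-within-Gibbs
(MwG) algorithm with Random Walk Metropolis (RWM) updates, and one would like to know how much
speed the substitution costs.

We consider log-concave targets. If $\pi$ has coordinate-wise condition number $\kappa^*$, then
GS contracts relative entropy at rate $1/(\kappa^*d)$ \citep{ALZ}. For MwG, the main theorem of
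\citet{SZ} gives a spectral gap of order at least $1/(\kappa^*d)$, provided that each proposal
variance is comparable, at every state, to the conditional variance. For fixed step sizes the
available order is $1/((\kappa^*)^2d)$ \citep[Corollary 7.4]{ALZ}. The gap bound of \citet{SZ}
gives a mixing time $O(\kappa^*d\log(\eta/\varepsilon))$ from an $\eta$-warm start. Since $\eta$
is typically exponential in $d$, this is quadratic in the dimension, and they ask whether
$\log\eta$ can be replaced by $\log\log\eta$.

Our main result, Theorem \ref{thm:main}, strengthens their theorem in three ways. It covers all
proposal variances between the inverse smoothness constant and a multiple of the conditional
variance. It replaces $\kappa^*$ by the Poincar\'e constant $\kp$ or the log-Sobolev constant
$\kls$, where $\kp\le\kls\le\kappa^*$. Most importantly, it proves contraction of an
entropy-like divergence as well as of the variance. With $\kappa=\kls$ or $\kappa=\kappa^*$, we
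obtain mixing times of order
\begin{align*}
&\kappa d\log\frac{\log\eta}{\varepsilon}+d\sqrt{\kappa\log\eta}
&&\text{in total variation},\\
&\kappa d\log\frac{\log\eta}{\varepsilon}+d\log\eta
&&\text{in $\chi^2$-divergence}.
\end{align*}
Both are attained by a Gaussian target (Proposition \ref{prop:lower}), so they are the exact
worst-case orders.

These bounds matter most for the standard Gaussian initialization at the mode. Up to logarithms,
they reduce the number of updates from $\kappa d^2$ to $\kappa d+\sqrt\kappa\,d^{3/2}$. The
second term is necessary (Proposition \ref{prop:feasible}). Hence MwG can mix almost $\sqrt d$
times more slowly than GS even when their spectral gaps are comparable. Randomizing the step size
removes this loss up to a logarithmic factor (Theorem \ref{thm:multi}).

The proof compares MwG with a noisy observation $Y=X+Z$ of $X\sim\pi$, where $Z$ has independent
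bounded coordinates. For every convex function, a one-dimensional RWM step dissipates at least a
fixed fraction of the corresponding entropy lost by adding such noise (Theorem \ref{thm:1d}). The
law of $X$ given $Y$ is well conditioned, so the $d$ one-dimensional losses control the loss from
$X$ to $Y$. We then bound that loss from below separately on each range of values of the density.

The gap of MwG has so far been studied mainly by comparison with that of GS \citep{QJW,ALZ,SZ}.
There are related comparisons for conductance \citep{ARZ} and, with two components, for weak
Poincar\'e inequalities \citep{GRW}. For exact conditional updates, bounds under isoperimetry are
given by \citet{GDK} and, on convex bodies, by \citet{KV}. We borrow several tools. Conditioning
on a noisy observation underlies localization schemes \citep{CE} and the proximal sampler
\citep{CCSW}. Lemma \ref{lem:tensor} is the transport argument of \citet{ALZ}, and Lemma
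\ref{lem:smooth} is the smoothing estimate that \citet{AP} apply to full-dimensional RWM. Slicing
a function by levels is classical \citep{BCLS}, and the $\chi^2$ bound follows the spectral
profile method \citep{GMT}. The robustness gained by randomizing step sizes is studied by
\citet{GLR}.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We
make no attempt to optimize them. A distribution and its Lebesgue density share the same symbol.

\section{Entropy dissipation bounds for RWM}

This section concerns a single coordinate. Both of its estimates rest on one observation: near
every point there is a long interval into which proposals are accepted with probability at least
$1/e$.

\subsection{Main results}

Call a measurable function or random variable \emph{regular} if it takes values in a compact
subinterval of $(0,\infty)$. For a convex $\varphi\in\mathcal C^2((0,\infty))$, let
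\begin{equation}\label{eq:bregman}
B_\varphi(u,v)=\varphi(u)-\varphi(v)-\varphi'(v)(u-v)
=\int_{u\wedge v}^{u\vee v}|u-s|\,\varphi''(s)\,ds .
\end{equation}

\begin{definition}
The \emph{conditional $\varphi$-entropy} of a regular random variable $\xi$ given $Y$ is
\begin{equation}\label{eq:H}
H_\varphi(\xi\mid Y)=\E\varphi(\xi)-\E\varphi(\E[\xi\mid Y])=\min_g\E B_\varphi(\xi,g(Y)),
\end{equation}
where the minimum over regular $g$ is attained at $g(Y)=\E[\xi\mid Y]$. For a $\rho$-reversible
kernel $K$ and a regular $f$, the \emph{dissipation} is
\begin{equation}\label{eq:Delta}
\Delta_\varphi(K,f)=\int[\varphi(f)-\varphi(Kf)]\,d\rho
=\iint B_\varphi(f(x),Kf(z))\,\rho(dx)K(x,dz).
\end{equation}
\end{definition}

The last equality holds because $Kf(X_1)=\E[f(X_0)\mid X_1]$ for the stationary chain. We omit
the subscript when $\varphi(u)=u\log u$. In that case $B_\varphi$ equals
\[
\psi(u,v)=u\log(u/v)-u+v\ \ge\ (\sqrt u-\sqrt v)^2 .
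\]
The subscript $2$ stands for $\varphi(u)=u^2$. The quantities $H_2$ and $\Delta_2$ are unchanged
by adding constants, so inequalities between them extend to all bounded functions. We write
$\ent_\rho(f)=\int f\log(f/\!\int f\,d\rho)\,d\rho$ and
$\gap(K)=\inf_f\langle f,(I-K)f\rangle_\rho/\var_\rho(f)$.

For a density $\rho$ on $\R$, the RWM kernel $K_\sigma$ proposes $z\sim\mathcal N(x,\sigma^2)$
and accepts with probability $\min\{1,\rho(z)/\rho(x)\}$. Our noise has density
\[
w(z)=\tfrac{15}{16}(1-z^2)^2\,\mathbf 1_{\{|z|<1\}} .
\]
It is $\mathcal C^1$ on $\R$, and on $(-1,1)$ it satisfies $(-\log w)''\ge4$ and
$\int (w')^2/w=10$.

\begin{theorem}\label{thm:1d}
Let $\rho\propto e^{-V}$ be a probability density, with $V:\R\to\R$ convex and $\mathcal C^1$.
\begin{enumerate}
\item[(a)] Suppose that $1\le\sigma^2\le b\var(\rho)$, where $b\ge1$. Let $X\sim\rho$ and
$Z\sim w$ be independent. For every convex $\varphi\in\mathcal C^2((0,\infty))$ and regular $f$,
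\[
\Delta_\varphi(K_\sigma,f)\ge\gamma\,H_\varphi(f(X)\mid X+Z),
\qquad \gamma:=\frac1{500\sqrt b}.
\]
\item[(b)] Suppose that $V'$ is $1$-Lipschitz and $V$ is $(1/\kappa)$-strongly convex. Let
$\ell\ge1$, let $J\ge1$ be an integer with $2^J\ge\ell\sqrt\kappa$, and set
$K=J^{-1}\sum_{j=1}^JK_{2^j}$. For every regular $f$ with $f\le e^\ell\int f\,d\rho$,
\[
\Delta(K,f)\ge\frac cJ\ent_\rho(f).
\]
\end{enumerate}
\end{theorem}

Part (a) leads to the main theorem. Part (b) is used only for randomized step sizes.

\subsection{Proof of Theorem \ref{thm:1d}(a)}

\begin{lemma}\label{lem:plateau}
Let $M=\max\rho$, and let $r$ be the length of the interval $\Lambda=\{\rho\ge M/e\}$. Then
$Mr\ge1/(2e)$ and $r\ge\sqrt{\var(\rho)}/6$.
\end{lemma}
\begin{proof}
Let $x^*$ be a mode. Concavity of $\log\rho$ gives $\rho(x)\le Me^{-|x-x^*|/r}$ when
$|x-x^*|\ge r$. Hence $\rho(x)\le Me^{1-|x-x^*|/r}$ for all $x$. Integrating against $1$ and
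$(x-x^*)^2$ gives $1\le2eMr$ and $\var(\rho)\le4eMr^3$. Since $Mr/e\le\rho(\Lambda)\le1$, we get
$\var(\rho)\le4e^2r^2\le36r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}(a)]
Fix $y\in\R$ and let $p$ maximize $\rho$ on $[y-1,y+1]$. The interval $\{\rho\ge\rho(p)/e\}$
contains both $p$ and $\Lambda$. By Lemma \ref{lem:plateau}, it contains an interval $I_y\ni p$
of length $\sigma/(6\sqrt b)$. For $|x-y|\le1$ and $z\in I_y$ we have $\rho(z)\ge\rho(x)/e$ and
$|z-x|\le2+\sigma/6\le13\sigma/6$. The standard normal density exceeds $0.038$ at $13/6$, so for
such $x$
\[
K_\sigma(x,dz)\ge\frac{0.038}{e\sigma}\mathbf 1_{I_y}(z)\,dz
\ge\gamma\,\frac{\mathbf 1_{I_y}(z)}{|I_y|}\,dz .
\]
The right side does not depend on $x$. As $B_\varphi\ge0$, it follows that
\begin{multline*}
\iint w(y-x)B_\varphi(f(x),K_\sigma f(z))\,\rho(dx)K_\sigma(x,dz)\\
\ge\gamma\inf_{v>0}\int w(y-x)B_\varphi(f(x),v)\,\rho(dx).
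\end{multline*}
Integrate over $y$. The left side becomes $\Delta_\varphi(K_\sigma,f)$ by \eqref{eq:Delta}, and
the right side becomes $\gamma H_\varphi(f(X)\mid X+Z)$ by \eqref{eq:H}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1d}(b)}

The hypotheses give $1\le\var(\rho)\le\kappa$, by the Cram\'er--Rao and Brascamp--Lieb
inequalities. Comparing $V$ with quadratics at its minimum gives $2\le r\le3\sqrt\kappa$.
Translate so that $\Lambda=[-r/2,r/2]$. Put $D_x=\min\{|x|+r/2,\ \ell r\}$, and let
$I_x=[x-D_x,x]$ for $x\ge0$ and $I_x=[x,x+D_x]$ for $x<0$. By unimodality and the definition of
$\Lambda$,
\begin{equation}\label{eq:quasi}
\rho(z)\ge\rho(z')/e\qquad\text{whenever }-r/2\le z\le z',
\end{equation}
and the mirror statement also holds.

\begin{lemma}\label{lem:maximal}
For a Borel set $B$, let $A=\{x:|B\cap I_x|\ge D_x/2\}$. Then
$\rho(A)\le C\rho(B)\bigl(\rho(B)+e^{-\ell/30}\bigr)$.
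\end{lemma}
\begin{proof}
By symmetry it suffices to bound $\rho(A\cap[0,\infty))$. The tail
$\bar\rho(x)=\rho([x,\infty))$ is log-concave, so $\rho/\bar\rho$ is nondecreasing. Lemma
\ref{lem:plateau} gives $\bar\rho(-r/2)\ge Mr/e\ge1/15$, and $\rho/\bar\rho\ge M/e\ge1/(15r)$ on
$[-r/2,\infty)$.

Take $x\in A$ with $x\ge0$, and let $p$ be the midpoint of $I_x$. Then
\[
\bar\rho(x)\le e^{-D_x/(30r)}\bar\rho(p)\le e^{-1/60}\bar\rho(p).
\]
Since $|B\cap[x-D_x,p]|\ge|[p,x]\setminus B|$, \eqref{eq:quasi} gives
$\rho(B)\ge\rho([p,x])/e\ge c\bar\rho(p)$. If $D_x=\ell r$, then
$\bar\rho(x)\le e^{-\ell/30}\bar\rho(p)\le Ce^{-\ell/30}\rho(B)$. Otherwise $I_x=[-r/2,x]$, and
log-concavity gives $\bar\rho(x)\le\bar\rho(p)^2/\bar\rho(-r/2)\le C\rho(B)^2$. To conclude, let
$x$ tend to the infimum of $A\cap[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}(b)]
By homogeneity assume $\int f\,d\rho=1$. Write $g=Kf$ and $\Delta=\Delta(K,f)$.

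Some $j\le J$ satisfies $4^j/\var(\rho)\in[1,4]$. For a strictly convex $\mathcal C^1$ potential
and such a proposal variance, the RWM gap is at least a universal constant
\citep[Theorem 1(b) and Cheeger's inequality]{SZ}. Every $K_\sigma$ is positive semidefinite
\citep[Proposition 1]{SZ}. Thus $K$ is positive semidefinite with $\gap(K)\ge c/J$. Using
$\psi(u,v)\ge(\sqrt u-\sqrt v)^2$ in \eqref{eq:Delta}, and then the minimum in \eqref{eq:H}, we get
$\Delta\ge\Delta_2(K,\sqrt f)\ge(c/J)\var_\rho(\sqrt f)$. Therefore
\begin{equation}\label{eq:hellinger}
\int(\sqrt f-1)^2d\rho=2-2\int\sqrt f\,d\rho\le2\var_\rho(\sqrt f)\le CJ\Delta .
\end{equation}

Let $X\sim\rho$ and, given $X$, let $X'$ be uniform on $I_X$. As $1\le D_x\le3\cdot2^J$, one of
the scales $2^j$ lies in $[D_x/3,2D_x]$. With \eqref{eq:quasi}, this gives
$K(x,dz)\ge c\,dz/(JD_x)$ on $I_x$, and so
\begin{equation}\label{eq:landing}
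\E\psi(f(X),g(X'))\le CJ\Delta .
\end{equation}
Let $s_0=e^{120}$. For $s_0\le s\le e^\ell$, apply Lemma \ref{lem:maximal} to
$B=\{g>s^{59/60}\}$. Both $\rho(B)$ and $e^{-\ell/30}$ are at most $s^{-1/30}$. Given $X\notin A$,
the point $X'$ misses $B$ with probability at least $1/2$. Hence
\[
\rho(f>s)\le Cs^{-1/30}\rho(g>s^{59/60})+2\Prob\bigl(f(X)>s,\ g(X')\le s^{59/60}\bigr).
\]
This also holds for $s>e^\ell$, where the left side vanishes. Multiply by $\log s$ and integrate
over $s\ge s_0$. In the first term substitute $t=s^{59/60}$ and use that $s^{-1/60}\log s$ is
bounded. In the second use that $\psi(u,v)\ge u(\frac1{60}\log u-1)\ge\frac1{120}u\log u$ when
$u\ge s_0$ and $v\le u^{59/60}$. We obtain
\[
\int_{s_0}^\infty\rho(f>s)\log s\,ds\le C\int(g-2)_+\,d\rho+240\,\E\psi(f(X),g(X')).
\]
The left side equals $\ent_\rho(f)-\int\psi(f\wedge s_0,1)\,d\rho$. Jensen's inequality gives
$\int(g-2)_+d\rho\le\int(f-2)_+d\rho$. Since $\psi(u\wedge s_0,1)+(u-2)_+\le C(\sqrt u-1)^2$ for
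all $u>0$, the claim follows from \eqref{eq:hellinger} and \eqref{eq:landing}.
\end{proof}

\section{Metropolis-within-Gibbs}

We now pass from one coordinate to the full sampler.

\subsection{Notation and definitions}

Write $x_{-m}$ for $x\in\R^d$ without its $m$-th coordinate. The MwG kernel is
$P=d^{-1}\sum_{m=1}^dP_m$. Here $P_m$ keeps $x_{-m}$ fixed and moves $x_m$ by the RWM kernel with
target $\pi(\cdot\mid x_{-m})$ and proposal variance $\sigma_m^2(x_{-m})$, a measurable function
of $x_{-m}$. By reversibility, if $d\mu/d\pi=f$ then $d(\mu P)/d\pi=Pf$.

\begin{assumption}\label{ass:target}
$\pi\propto e^{-U}$, where $U:\R^d\to\R$ is convex and $\mathcal C^1$. For all $m$ and $x_{-m}$,
the map $x_m\mapsto\partial_mU(x)$ is $L_m$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:step}
There is $b\ge1$ such that, for all $m$ and $x_{-m}$,
\[
1/L_m\le\sigma_m^2(x_{-m})\le b\var\bigl(\pi(\cdot\mid x_{-m})\bigr).
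\]
\end{assumption}

Let $\kp$ and $\kls$ be the smallest constants such that, for all bounded Lipschitz $h$,
\[
\var_\pi(h)\le\kp\sum_m\frac{\|\partial_mh\|_\pi^2}{L_m},\qquad
\ent_\pi(h^2)\le2\kls\sum_m\frac{\|\partial_mh\|_\pi^2}{L_m},
\]
where $\|\cdot\|_\pi$ is the $L^2(\pi)$ norm. As in \citet{SZ}, $\kappa^*$ is a constant for which
$U(x)-\sum_mL_mx_m^2/(2\kappa^*)$ is convex; we set $\kappa^*=\infty$ if there is none. The
Cram\'er--Rao inequality gives $\var(\pi(\cdot\mid x_{-m}))\ge1/L_m$. Together with the
Bakry--\'Emery criterion \citep[Chapter 5]{BGL}, this yields
\[
1\le\kp\le\kls\le\kappa^* .
\]
The constant $\kp$ is finite for every log-concave target \citep{Bobkov}.

Relative entropy itself need not be contracted by $P$ (see Remark \ref{rmk:tight}). We therefore
give extra weight to very large values of the density.

\begin{definition}
For $\kappa\ge1$, define the convex function $\Phi_\kappa$ on $[0,\infty)$ by
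\[
\Phi_\kappa(1)=\Phi_\kappa'(1)=0,\qquad
\Phi_\kappa''(u)=\frac1u\exp\sqrt{\frac{(\log u)_+}{\kappa}},
\]
and for $\mu\ll\pi$ set $D_\kappa(\mu|\pi)=\int\Phi_\kappa(d\mu/d\pi)\,d\pi$.
\end{definition}

We call $\mu$ \emph{$\eta$-warm} if $d\mu/d\pi\le\eta$. Comparing $\Phi_\kappa''(u)$ with $1/u$
shows that
\begin{equation}\label{eq:sandwich}
\KL(\mu|\pi)\le D_\kappa(\mu|\pi)\le e^{\sqrt{(\log\eta)/\kappa}}\,\KL(\mu|\pi),
\end{equation}
where the first inequality holds for all $\mu\ll\pi$ and the second for $\eta$-warm $\mu$.

\subsection{Entropy contraction for MwG with RWM updates}

\begin{theorem}[MwG with RWM updates]\label{thm:main}
There is a universal $c>0$ such that the following hold under Assumptions \ref{ass:target} and
\ref{ass:step}.
\begin{enumerate}
\item[(a)] $\displaystyle\gap(P)\ge\frac{c}{\sqrt b\,\kp\,d}$.
\item[(b)] If $\kls\le\kappa<\infty$, then for every $\mu\ll\pi$,
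\[
D_\kappa(\mu P|\pi)\le\Bigl(1-\frac{c}{\sqrt b\,\kappa d}\Bigr)D_\kappa(\mu|\pi).
\]
In particular, for every $\eta$-warm $\mu$ and every $n\ge0$,
\begin{equation}\label{eq:KLdecay}
\KL(\mu P^n|\pi)\le
\exp\Bigl(\sqrt{\frac{\log\eta}{\kappa}}-\frac{cn}{\sqrt b\,\kappa d}\Bigr)\KL(\mu|\pi).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Tuning]\label{rmk:tuning}
\citet{SZ} assume that $\kappa^*<\infty$ and that the ratio of $\sigma_m^2(x_{-m})$ to the
conditional variance lies in $[\underline c,\overline c]$, where we may take
$\underline c\le1\le\overline c$. Then Assumption \ref{ass:step} holds with $b=\overline c$ after
replacing $L_m$ by $L_m/\underline c$, which divides $\kp$, $\kls$ and $\kappa^*$ by
$\underline c$. So part (a) contains their theorem, with constant
$c\,\underline c/\sqrt{\overline c}$, and part (b) applies to their sampler. Assumption
\ref{ass:step} also holds, with $b=1$, for the fixed step sizes $\sigma_m^2=1/L_m$. Conditional
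variances therefore need not be computed to reach the rate $1/(\kappa^*d)$.
\end{remark}

\begin{remark}[Tightness]\label{rmk:tight}
If also $\sigma_m^2\le b/L_m$, then part (a) gives the order of the gap for \emph{every} target in
Assumption \ref{ass:target}. Indeed, for a log-concave $\rho$ on $\R$ and $t\in[0,1]$ we have
$\min\{\rho(x),\rho(x+z)\}\le\rho(x+tz)$. Combined with
$(h(x+z)-h(x))^2\le z^2\int_0^1h'(x+tz)^2dt$, this gives
$\langle h,(I-K_\sigma)h\rangle_\rho\le\sigma^2\|h'\|_\rho^2/2$. Summing over coordinates yields
$\gap(P)\le b/(2\kp d)$; \citet{AP} give such a reverse bound for full-dimensional RWM. As for
part (b), Proposition \ref{prop:lower} shows that $D_\kappa$ cannot be replaced by $\KL$ at any
positive rate, even for a standard Gaussian target.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(a)}

The change of variables $x_m\mapsto\sqrt{L_m}\,x_m$ lets us assume $L_m=1$ in all remaining proofs
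of this section. Let $X\sim\pi$ and $Z\sim w^{\otimes d}$ be independent, put $Y=X+Z$, and define
\[
\cE_\varphi(f)=\sum_{m=1}^dH_\varphi(f(X)\mid X_{-m},Y_m).
\]
By convexity, $\varphi(Pf)\le d^{-1}\sum_m\varphi(P_mf)$. Applying Theorem \ref{thm:1d}(a) to each
full conditional gives
\begin{equation}\label{eq:dissipation}
\Delta_\varphi(P,f)\ge\frac\gamma d\,\cE_\varphi(f).
\end{equation}

\begin{lemma}\label{lem:tensor}
For regular $f$, we have $H(f(X)\mid Y)\le\frac54\cE(f)$ and $H_2(f(X)\mid Y)\le\frac54\cE_2(f)$.
\end{lemma}
\begin{proof}
The second inequality follows from the first, applied to $1+\epsilon f$ with $\epsilon\to0$.
Since $Z_{-m}$ is independent of $(X,Y_m)$, we may condition on $(X_{-m},Y)$ in the definition of
$\cE$. Let $\nu$ be the law of $X$ given $Y=y$, and let $f_m$ be the $\nu$-conditional mean of $f$
given $x_{-m}$. It then suffices to show that, for $t=4/5$ and $\int f\,d\nu=1$,
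\begin{equation}\label{eq:local}
t\int f\log f\,d\nu\le\sum_m\int f\log(f/f_m)\,d\nu .
\end{equation}
By bounded convergence we may assume that $f$ is continuous. We follow \citet{ALZ}.

On the cube $Q=y+(-1,1)^d$ we have $\nu\propto e^{-W}$ with $W(x)=U(x)+\sum_mv_m(x_m)$, where
$v_m=-\log w(y_m-\cdot)$ is $4$-strongly convex. Let $x$ and $x+h$ lie in $Q$. Coordinate
smoothness and convexity give
\[
\sum_m[U(x+th_me_m)-U(x)]\le t\nabla U(x)\cdot h+\tfrac{t^2}2|h|^2
\le t[U(x+h)-U(x)]+\tfrac{t^2}2|h|^2,
\]
while $v_m(x_m+th_m)-v_m(x_m)\le t[v_m(x_m+h_m)-v_m(x_m)]-2t(1-t)h_m^2$. Since $t^2/2=2t(1-t)$,
\begin{equation}\label{eq:potential}
\sum_m[W(x+th_me_m)-W(x)]\le t[W(x+h)-W(x)].
\end{equation}

Let $T:Q\to Q$ be the Knothe--Rosenblatt map from $f\nu$ to $\nu$, which matches the successive
conditional distribution functions. Both densities are bounded, continuous and positive on $Q$.
Hence $T_m$ is $\mathcal C^1$ in $x_m$, with $\partial_mT_m>0$ and
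$\prod_m\partial_mT_m(x)=f(x)\nu(x)/\nu(T(x))$. Define
\[
\Gamma_m(x)=\bigl(1-t+t\,\partial_mT_m(x)\bigr)\,
\frac{\nu\bigl(x+t(T_m(x)-x_m)e_m\bigr)}{\nu(x)} .
\]
Concavity of the logarithm and \eqref{eq:potential} with $h=T(x)-x$ give
\[
t\log f\le\sum_m\log\Gamma_m\le\sum_m\Bigl(\log\frac f{f_m}+\frac{\Gamma_mf_m}{f}-1\Bigr).
\]
The increasing substitution $x_m\mapsto(1-t)x_m+tT_m(x)$ shows that
$\int\Gamma_mf_m\,d\nu\le\int f_m\,d\nu=1$. Integrating the last display against $f\nu$ proves
\eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $g,h:\R^d\to\R$ be bounded and measurable, and put $\tilde g(x)=\E g(x+Z)$. Then $\tilde g$ is
$\mathcal C^1$, and $|\nabla\tilde g(x)|^2\le10\var(g(x+Z))$. Moreover,
\[
\E(h(X)-g(Y))^2=\|h-\tilde g\|_\pi^2+\bigl(\E g(Y)^2-\|\tilde g\|_\pi^2\bigr)
\ge\|h-\tilde g\|_\pi^2+\tfrac1{10}\|\nabla\tilde g\|_\pi^2 .
\]
\end{lemma}
\begin{proof}
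Differentiating the convolution gives $\nabla\tilde g(x)=-\E[g(x+Z)\zeta]$, where the variables
$\zeta_m=(w'/w)(Z_m)$ are independent with mean $0$ and variance $10$. The gradient bound follows
from Cauchy--Schwarz in each unit direction. The identity is the bias--variance decomposition
given $X$, and its bracketed term equals $\int\var(g(x+Z))\,\pi(dx)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $f$ be bounded and $g(y)=\E[f(X)\mid Y=y]$. The triangle inequality, the Poincar\'e
inequality and Lemma \ref{lem:smooth} give
\[
\var_\pi(f)\le\bigl(\|f-\tilde g\|_\pi+\sqrt{\kp}\,\|\nabla\tilde g\|_\pi\bigr)^2
\le(1+10\kp)H_2(f(X)\mid Y).
\]
By \eqref{eq:dissipation} and Lemma \ref{lem:tensor},
\begin{equation}\label{eq:L2}
\|f\|_\pi^2-\|Pf\|_\pi^2\ge\frac{4\gamma}{5d}H_2(f(X)\mid Y)
\ge\frac{4\gamma}{55\kp d}\var_\pi(f).
\end{equation}
The left side is at most $2\langle f,(I-P)f\rangle_\pi$, and bounded functions are dense in
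$L^2(\pi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

Lemma \ref{lem:tensor} does not apply to $\Phi_\kappa$. We therefore cut the range of the density
into pieces on which $u\Phi_\kappa''(u)$ is nearly constant. Fix a regular $f$ with
$\int f\,d\pi=1$, and set
\[
k_0=360,\qquad t_k=e^{\kappa k^2},\qquad a_k=\int_{t_k}^{t_{k+1}}\pi(f>s)\,ds .
\]
Only finitely many $a_k$ are nonzero, and their sum is at most $1$. Let $\tau_*(u)=u\wedge t_{k_0}$
and, for $k\ge k_0$, let $\tau_k(u)=(u\vee t_{k-1})\wedge t_{k+1}$. Define
\[
H_*=H\bigl(\tau_*(f(X))\mid Y\bigr),\qquad H_k=H\bigl(\tau_k(f(X))\mid Y\bigr).
\]
We will use that, by Jensen's inequality and Cauchy--Schwarz, every nonzero bounded $h\ge0$
satisfies
\begin{equation}\label{eq:jensen}
\ent_\pi(h^2)\ge\|h\|_\pi^2\log\frac{\|h\|_\pi^2}{(\int h\,d\pi)^2}
\ge\|h\|_\pi^2\log\frac1{\pi(h>0)} .
\end{equation}

The first lemma says that, up to a small error, mass at level $k$ loses entropy of order $k$ when
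noise is added.

\begin{lemma}\label{lem:high}
For $k\ge k_0$, we have $k\,a_k\le240H_k+4e\,k\,e^{-k/60}(a_{k-1}+a_k)$.
\end{lemma}
\begin{proof}
Write $F=\tau_k\circ f$, $G(y)=\E[F(X)\mid Y=y]$ and $\theta=e^{-k/60}$. Then
\begin{equation}\label{eq:G}
G\ge t_{k-1},\qquad\E[G(Y)-t_{k-1}]=a_{k-1}+a_k\le1,\qquad\theta t_k\ge2t_{k-1}.
\end{equation}
Fix $s\in[t_k,t_{k+1})$ and let $u(x)=\Prob(G(x+Z)>\theta s)$. Lemma \ref{lem:smooth} gives
$|\nabla u|^2\le5/2$. Let $N=\lfloor k/30\rfloor$ and $p_i=\pi(u>\frac14+\frac i{4N})$ for
$0\le i\le N$. By \eqref{eq:G} and two uses of Markov's inequality,
\[
p_0\le4\,\Prob(G(Y)>\theta s)\le4/t_{k-1}\le e^{-\kappa k^2/4}.
\]
For $i<N$, let $h_i=\min\{1,(4N(u-\frac14)-i)_+\}$. Then $\pi(h_i>0)=p_i\le p_0$,
$\|h_i\|_\pi^2\ge p_{i+1}$ and $\|\nabla h_i\|_\pi^2\le40N^2p_i$. The log-Sobolev inequality and
\eqref{eq:jensen} give $p_{i+1}\kappa k^2/4\le80\kappa N^2p_i$. Thus
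$p_{i+1}\le\frac{320}{900}p_i\le p_i/e$, and iterating,
\[
\pi(u>1/2)\le e^{-N}p_0\le4e\,\theta^2\,\Prob(G(Y)>\theta s).
\]
If $u(x)\le1/2$, then $G(x+Z)\le\theta s$ with probability at least $1/2$. Since
$\{f>s\}=\{F>s\}$, we conclude that
\[
\pi(f>s)\le4e\,\theta^2\,\Prob(G(Y)>\theta s)+2\,\Prob\bigl(F(X)>s,\ G(Y)\le\theta s\bigr).
\]
Integrate over $s\in[t_k,t_{k+1})$. By \eqref{eq:G}, the first term contributes at most
$4e\,\theta\,\E(G(Y)-\theta t_k)_+\le4e\,\theta(a_{k-1}+a_k)$. The second contributes at most
\[
2\,\E\bigl[F(X)\mathbf 1_{\{G(Y)\le\theta F(X)\}}\bigr]
\le\frac{240}k\,\E\psi(F(X),G(Y))=\frac{240}kH_k,
\]
because $\psi(F,G)\ge F(k/60-1)\ge Fk/120$ when $G\le\theta F$.
\end{proof}

The second lemma treats the bounded part of the density.

\begin{lemma}\label{lem:low}
Let $E_*=\int\psi(\tau_*(f),1)\,d\pi$ and $\omega=\sum_{k\ge k_0}a_k$. Then
$E_*\le C\kappa H_*+2\omega$.
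\end{lemma}
\begin{proof}
Let $\Psi(u)=\psi(u^2,1)$ on $I=(0,\sqrt{t_{k_0}}]$. Then $\Psi'(u)=4u\log u$ and
$\Psi''\le M:=4+2\kappa k_0^2$. For $v\in I$, the point $v-\Psi'(v)/M$ belongs to $I$: it lies in
$(0,v]$ if $v\ge1$ and in $[v,1]$ if $v<1$. As $\Psi$ is nonnegative at that point, Taylor's
formula gives $\Psi'(v)^2\le2M\Psi(v)$. Hence, for $u,v\in I$,
\begin{equation}\label{eq:Psi}
\Psi(u)\le\Psi(v)+\Psi'(v)(u-v)+\tfrac M2(u-v)^2\le2\Psi(v)+M(u-v)^2 .
\end{equation}
Put $h=\sqrt{\tau_*(f)}$ and $g(y)=\E[h(X)^2\mid Y=y]^{1/2}$. Then $\E g(Y)^2=1-\omega$ and
$\E(h(X)-g(Y))^2\le H_*$. Lemma \ref{lem:smooth} yields
\[
\|h-\tilde g\|_\pi^2\le H_*,\qquad\|\nabla\tilde g\|_\pi^2\le10H_*,\qquad
0\le1-\|\tilde g\|_\pi^2\le\omega+H_* .
\]
By the log-Sobolev inequality and the bound $\psi(v,1)\le1-v$ for $v\le1$,
\[
\int\Psi(\tilde g)\,d\pi=\ent_\pi(\tilde g^2)+\psi(\|\tilde g\|_\pi^2,1)
\le20\kappa H_*+\omega+H_* .
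\]
Now integrate \eqref{eq:Psi} with $u=h$ and $v=\tilde g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Write $\Phi=\Phi_\kappa$, and first suppose that $f=d\mu/d\pi$ is regular. Almost every $s>0$ lies
in at most two of the intervals $(0,t_{k_0}]$ and $[t_{k-1},t_{k+1}]$, $k\ge k_0$. Since
$s\Phi''(s)\ge e^{k-1}$ for $s\ge t_{k-1}$, we have almost everywhere
\[
2e\,\Phi''(s)\ge\frac1s\Bigl(\mathbf 1_{(0,t_{k_0}]}(s)
+\sum_{k\ge k_0}e^k\mathbf 1_{[t_{k-1},t_{k+1}]}(s)\Bigr).
\]
Let $\tau$ be the projection onto one of these intervals. Any $s$ strictly between $\tau(u)$ and
$\tau(v)$ lies in that interval and between $u$ and $v$, and it satisfies
$|\tau(u)-s|\le|u-s|$. So \eqref{eq:bregman} gives
\[
2e\,B_\Phi(u,v)\ge\psi(\tau_*(u),\tau_*(v))+\sum_{k\ge k_0}e^k\psi(\tau_k(u),\tau_k(v)).
\]
Take $u=f(X)$ and $v=\E[f(X)\mid X_{-m},Y_m]$, take expectations and sum over $m$. The minimum in
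\eqref{eq:H} gives $2e\,\cE_\Phi(f)\ge\cE(\tau_*\circ f)+\sum_ke^k\cE(\tau_k\circ f)$. By Lemma
\ref{lem:tensor},
\begin{equation}\label{eq:S}
S:=H_*+\sum_{k\ge k_0}e^kH_k\le7\,\cE_\Phi(f).
\end{equation}

Next let $R=\sum_{k\ge k_0}ke^ka_k$, which is finite. Multiply the bound of Lemma \ref{lem:high}
by $e^k$ and sum over $k\ge k_0$. Using $ke^k\le2e(k-1)e^{k-1}$ and $4e(1+2e)e^{-6}\le1/4$, we get
\[
R\le240S+\tfrac14R+k_0e^{k_0}a_{k_0-1}.
\]
Since $E_*\ge\int_1^{t_{k_0}}\pi(f>s)\log s\,ds\ge8\kappa\,a_{k_0-1}$ and
$k_0e^{k_0}\omega\le R$, Lemma \ref{lem:low} bounds the last term by $CH_*+R/4$. Hence $R\le CS$,
and then $E_*\le C\kappa S$ by Lemma \ref{lem:low} again.

On $(0,t_{k_0}]$ we have $\Phi\le e^{k_0}\psi(\cdot,1)$. Also
$\Phi'(t_{k+1})=2\kappa\int_0^{k+1}ve^vdv\le4e\kappa\,ke^k$. Therefore
\[
\int\Phi(f)\,d\pi=\int\Phi(\tau_*(f))\,d\pi+\int_{t_{k_0}}^\infty\Phi'(s)\pi(f>s)\,ds
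\le e^{k_0}E_*+4e\kappa R\le C\kappa S .
\]
With \eqref{eq:S} and \eqref{eq:dissipation}, this gives
$\Delta_\Phi(P,f)\ge c\gamma(\kappa d)^{-1}\int\Phi(f)\,d\pi$, which is the claimed contraction.

For a general density $f$, replace $f$ on $\{f>j\}$ by its $\pi$-average over that set, call the
result $\hat f_j$, and put $f_j=(1-1/j)\hat f_j+1/j$. These densities are regular and converge to
$f$ in $L^1(\pi)$. By Jensen's inequality, $\int\Phi(f_j)\,d\pi\le\int\Phi(f)\,d\pi$. Along a
subsequence $Pf_j\to Pf$ almost everywhere, so Fatou's lemma extends the contraction to $f$.
Finally, \eqref{eq:KLdecay} follows by iterating and using \eqref{eq:sandwich}.
\end{proof}

\subsection{Mixing times}

Let $t_{TV}(\eta,\varepsilon)$ be the least $n$ such that $d_{TV}(\mu P^n,\pi)\le\varepsilon$ for
all $\eta$-warm $\mu$. Define $t_2(\eta,\varepsilon)$ in the same way with
$d_2(\mu,\pi)=\|d\mu/d\pi-1\|_\pi$. The bound of \citet{SZ} for both is
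$O(\kappa^*d\log(\eta/\varepsilon))$.

\begin{corollary}\label{cor:mixing}
Let Assumptions \ref{ass:target} and \ref{ass:step} hold, with $\kls\le\kappa<\infty$. For
$\eta\ge3$ and $0<\varepsilon\le1/2$,
\begin{align*}
t_{TV}(\eta,\varepsilon)&\le C\sqrt b\,
\Bigl(\kappa d\log\frac{\log\eta}{\varepsilon}+d\sqrt{\kappa\log\eta}\Bigr),\\
t_2(\eta,\varepsilon)&\le C\sqrt b\,
\Bigl(\kappa d\log\frac{\log\eta}{\varepsilon}+d\log\eta\Bigr).
\end{align*}
\end{corollary}
\begin{proof}
The first bound follows from \eqref{eq:KLdecay}, the estimate $\KL(\mu|\pi)\le\log\eta$ and
Pinsker's inequality.

For the second, let $f$ be a bounded density with $N:=\|f\|_\pi^2\ge16$. Put
$g(y)=\E[f(X)\mid Y=y]$ and $v=H_2(f(X)\mid Y)$. If $v\le N/4$, Lemma \ref{lem:smooth} gives
$\|\tilde g\|_\pi^2\ge N/4\ge\sqrt N$. As $\int\tilde g\,d\pi=1$, \eqref{eq:jensen} and the
log-Sobolev inequality then give $\frac18N\log N\le\ent_\pi(\tilde g^2)\le20\kappa v$. In either
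case $v\ge cN\min\{1,(\log N)/\kappa\}$. By \eqref{eq:L2}, the numbers
$\ell_n=\log(1+d_2(\mu P^n,\pi)^2)$ satisfy
\[
\ell_{n+1}\le\ell_n-\frac{c\gamma}d\min\{1,\ell_n/\kappa\}\qquad\text{while }\ell_n\ge\log16 .
\]
Since $\ell_0\le\log\eta$, we reach $\ell_n<\log16$ within
$C\gamma^{-1}d(\log\eta+\kappa\log\log\eta)$ steps. By \eqref{eq:L2}, a further
$C\gamma^{-1}\kappa d\log(4/\varepsilon)$ steps bring $d_2$ below $\varepsilon$.
\end{proof}

Every term in these bounds is needed. In the next example all conditional variances equal $1$, so
the proposals are both fixed and tuned as in \citet{SZ}. The proof is in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, $\kappa\ge1$ and $U(x)=\frac12|x|^2-(1-\frac1\kappa)x_1x_2$, so that $L_m=1$ and
$\kp=\kls=\kappa^*=\kappa$. Let $\sigma_m\equiv\sigma>0$. There are a universal $\eta_0$ and a
constant $c_\sigma>0$, depending only on $\sigma$, such that for $\eta\ge\eta_0$ and
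$0<\varepsilon\le1/10$,
\begin{align*}
t_{TV}(\eta,\varepsilon)&\ge c_\sigma
\Bigl(\kappa d\log\frac{\log\eta}{\varepsilon}+d\sqrt{\kappa\log\eta}\Bigr),\\
t_2(\eta,\varepsilon)&\ge c_\sigma
\Bigl(\kappa d\log\frac{\log\eta}{\varepsilon}+d\log\eta\Bigr).
\end{align*}
\end{proposition}

The term $d\log\eta$ comes from the chance that a coordinate is never selected, and it affects GS
as well. The term $d\sqrt{\kappa\log\eta}$ is the time needed to walk in from the tails with steps
of a fixed size. It disappears if long steps are occasionally proposed. Let $P^{(J)}$ be the MwG
kernel that draws $m\in\{1,\dots,d\}$ and $j\in\{1,\dots,J\}$ uniformly and independently, and
then updates $x_m$ by RWM with proposal variance $4^j/L_m$.

\begin{theorem}[MwG with randomized step sizes]\label{thm:multi}
Let Assumption \ref{ass:target} hold with $\kappa^*<\infty$. Let $\eta\ge3$,
$0<\varepsilon\le1/2$ and $2^J\ge\sqrt{\kappa^*}\log(2\eta)$. Then $P^{(J)}$ satisfies
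\[
t_{TV}(\eta,\varepsilon)\le C\,J\,\kappa^*d\,\log\frac{\log\eta}{\varepsilon}.
\]
The smallest admissible $J$ is $O(\log\kappa^*+\log\log\eta)$.
\end{theorem}
\begin{proof}
Let $\mu$ be $\eta$-warm, let $\mu_n$ be the law after $n$ steps, and put
$F_n=(1+d\mu_n/d\pi)/2$. Then $F_{n+1}=P^{(J)}F_n$ and $1/2\le F_n\le\eta$. So Theorem
\ref{thm:1d}(b) applies to $F_n$ on every coordinate line, with $\ell=\log(2\eta)$. Arguing as for
\eqref{eq:dissipation},
\[
\ent_\pi(F_n)-\ent_\pi(F_{n+1})\ge\frac c{Jd}\sum_mH(F_n(X)\mid X_{-m})
\ge\frac c{J\kappa^*d}\ent_\pi(F_n).
\]
The last step is the approximate tensorization inequality
$\ent_\pi(F)\le\kappa^*\sum_mH(F(X)\mid X_{-m})$ of \citet[Section 3]{ALZ}. To finish, note that
$\ent_\pi(F_0)\le\log\eta$, and that $d_{TV}(\mu_n,\pi)^2\le2\ent_\pi(F_n)$ by Pinsker's
inequality.
\end{proof}

\section{An application to feasible starts}

Let $d\ge2$, and suppose that $U$ is $L$-smooth and $(L/\kappa)$-strongly convex with minimizer
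$x^*$, where $\kappa\ge3$. The feasible start $\mu_0=\mathcal N(x^*,L^{-1}I_d)$ is
$\kappa^{d/2}$-warm \citep{DCWY}. For fixed tuning constants and a fixed total variation error,
the following numbers of updates suffice.
\begin{center}
\begin{tabular}{ll}
\hline
GS \citep{ALZ} & $O(\kappa d\log(d\log\kappa))$\\
MwG \citep{SZ} & $O(\kappa d^2\log\kappa)$\\
MwG (Corollary \ref{cor:mixing}) &
$O(\kappa d\log(d\log\kappa)+d^{3/2}\sqrt{\kappa\log\kappa})$\\
Randomized MwG (Theorem \ref{thm:multi}) & $O(\kappa d\log(d\log\kappa)\log(\kappa d))$\\
\hline
\end{tabular}
\end{center}

Proposition \ref{prop:lower} uses initial laws chosen to be slow, so one might hope that $\mu_0$
avoids the term $d^{3/2}\sqrt\kappa$. It does not, because the mean of a single coordinate can lie
at distance of order $\sqrt{\kappa d}$ from the mode.

\begin{proposition}\label{prop:feasible}
For $d\ge300$ and $\kappa\ge36$ there is a $3$-smooth, $(3/\kappa)$-strongly convex potential such
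that every MwG kernel satisfying Assumption \ref{ass:step} has
\[
d_{TV}(\mu_0P^n,\pi)\ge\frac12\qquad\text{for all }n\le\frac{d^{3/2}\sqrt\kappa}{150\sqrt b}.
\]
\end{proposition}
\begin{proof}
Let $k=\kappa/9\ge4$. Let $V(t)=t^2/2$ for $t\le0$ and $V(t)=t^2/(2k)$ for $t\ge0$, and set
\[
U(x)=\frac12A(x)^2+\sum_{j=2}^dV(x_j),\qquad A(x)=x_1-\frac1{\sqrt{d-1}}\sum_{j=2}^dx_j .
\]
This potential is $3$-smooth, with $x^*=0$. It is $1/(3k)$-strongly convex because
$|v|^2\le2A(v)^2+3|v_{-1}|^2$ for all $v\in\R^d$.

Under $\pi$, the variables $A(X),X_2,\dots,X_d$ are independent and $A(X)$ is standard normal. For
$j\ge2$, $X_j$ has variance at most $k$ and mean $(\sqrt k-1)\E|A(X)|\ge\sqrt k/3$. So $X_1$ has
mean $a\ge\sqrt{k(d-1)}/3\ge11$ and variance at most $2k$. Chebyshev's inequality gives
$\pi(x_1\le a/2)\le72/(d-1)\le1/4$.

The conditional variance of $x_1$ is $1$, so $\sigma_1\le\sqrt b$. The chain $X^{(n)}$ started
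from $\mu_0$ therefore has $\E|X_1^{(n)}|\le1/\sqrt3+n\sqrt b/d$. For the stated $n$, each summand
is at most $a/16$. Markov's inequality gives $\Prob(X_1^{(n)}>a/2)\le1/4$, and the claim follows.
\end{proof}

For $\kappa=36$ and fixed $b$, GS thus needs $O(d\log d)$ updates on this target, MwG needs
$\Theta(d^{3/2})$, and MwG with randomized step sizes needs $O(d\log^2d)$.

\appendix
\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

It suffices to prove each term separately. Since $d_2\ge2d_{TV}$, lower bounds on $t_{TV}$ also
apply to $t_2$.

\medskip\noindent\textit{The term $\kappa d\log(1/\varepsilon)$.}
Under $\pi$, $x_1$ is a centered Gaussian with variance at least $\kappa/2$. So
$h(x)=\sin(x_1/\sqrt\kappa)$ has mean zero and $\|h\|_\pi^2\ge(1-e^{-1})/2\ge0.3$. Let
$q=\langle h,(I-P)h\rangle_\pi/\|h\|_\pi^2$. Only $P_1$ changes $h$, and each $P_m$ is positive
semidefinite, so $q\le1/d\le1/2$. The Lipschitz bound on $h$ gives $q\le2\sigma^2/(\kappa d)$. The
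law $\mu=(1+h)\pi$ is $2$-warm. Jensen's inequality for the spectral measure of $P$ gives
\[
2\,d_{TV}(\mu P^n,\pi)\ge\langle h,P^nh\rangle_\pi\ge0.3(1-q)^n
\ge0.3\,e^{-4\sigma^2n/(\kappa d)} .
\]
For $\varepsilon\le1/10$, this yields $t_{TV}\ge c_\sigma\kappa d\log(1/\varepsilon)$.

\medskip\noindent\textit{The term $d\sqrt{\kappa\log\eta}$.}
The variable $S=(x_1+x_2)/\sqrt2$ has law $\mathcal N(0,\kappa)$ under $\pi$. Put
$R=\sqrt{\log\eta}$. For $\eta_0$ large enough, $R\ge16$ and
$\mu=\pi(\cdot\mid S\ge R\sqrt\kappa)$ is $\eta$-warm. Let $S_n$ be the value of $S$ along the
chain started from $\mu$. Since $\pi(|S|\le2\sqrt\kappa)\ge0.95$, we have $t_{TV}>n$ whenever
\begin{equation}\label{eq:far}
\Prob(|S_n|\le2\sqrt\kappa)\le1/2 .
\end{equation}
The event in \eqref{eq:far} requires $|S_n-S_0|\ge R\sqrt\kappa/2$, whereas
$\E|S_n-S_0|\le2\sigma n/d$. So \eqref{eq:far} holds for $n\le dR\sqrt\kappa/(8\sigma)$.

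\medskip\noindent\textit{The term $\kappa d\log\log\eta$.}
Keep the same start and let $\alpha=\sigma^2/(\kappa d)$. If $\alpha>1/2$, then
$\kappa d\log\log\eta\le2\sigma^2\sqrt{\log\eta}$ and the previous bound suffices. Assume
$\alpha\le1/2$. For a standard normal target, the mean displacement of RWM from $u$ is
\[
\beta(u)=\E\bigl[\xi\min\{1,e^{-u\xi-\xi^2/2}\}\bigr],\qquad\xi\sim\mathcal N(0,\sigma^2).
\]
This function is odd and $\sigma^2$-Lipschitz. The deviations $u_1,u_2$ of $x_1,x_2$ from their
conditional means satisfy $u_1+u_2=\sqrt2\,S/\kappa$. So the drift of $S$, which equals
$(\beta(u_1)-\beta(-u_2))/(\sqrt2\,d)$, is at most $\alpha|S|$ in absolute value.

We can thus write $\E[S_{j+1}\mid X^{(j)}]=\lambda_jS_j$, where $\lambda_j\in[1-\alpha,1+\alpha]$
is a function of $X^{(j)}$. Then $M_n=S_n/(\lambda_0\cdots\lambda_{n-1})$ is a martingale. The
conditional variance of $S_{j+1}$ is at most $\sigma^2/d=\alpha\kappa$, so
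\[
\E(M_n-M_0)^2\le\alpha\kappa\sum_{j=1}^n(1-\alpha)^{-2j}\le\kappa(1-\alpha)^{-2n}.
\]
Suppose that $n\le\log(R/4)/(2\alpha)$, so that $(1-\alpha)^{-n}\le R/4$. Then
$|S_n|\le2\sqrt\kappa$ implies $|M_n|\le R\sqrt\kappa/2$, and hence $M_0-M_n\ge R\sqrt\kappa/2$.
By Chebyshev's inequality this has probability at most $1/4$, so \eqref{eq:far} holds. As
$\log(R/4)\ge\frac14\log\log\eta$, the required bound follows.

\medskip\noindent\textit{The term $d\log\eta$.}
Let $A$ be an event depending only on $x_1$ with $\pi(A)=1/\eta$, and let $\mu=\pi(\cdot\mid A)$.
The first coordinate is not selected in $n$ steps with probability $(1-1/d)^n\ge e^{-2n/d}$. By
Cauchy--Schwarz, for $n\le(d/8)\log\eta$,
\[
d_2(\mu P^n,\pi)\ge\frac{\mu P^n(A)-\pi(A)}{\sqrt{\pi(A)}}
\ge\sqrt\eta\,e^{-2n/d}-1\ge\eta^{1/4}-1>\varepsilon .
\]
This completes the proof. \qed

\end{document}
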